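# CONCENTRATION OF RANDOM-PRIOR UNCERTAINTIES BY LOCAL AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a network trained to imitate a random function is a popular measure of uncertainty. Ciosek et al. (2020) support it with two guarantees: it is conservative, and it concentrates at zero as data accumulates. The first is a bias–variance identity. The second is argued through Rademacher complexity, a contraction inequality and a complexity bound for Lipschitz classes. We prove concentration without these tools and under fewer assumptions. For noiseless targets, it is enough to look at the nearest training point. For noisy targets, two elementary inequalities and the ordinary law of large numbers give the exact limit of the estimate. This limit shows that the published statement needs a correction when noise is present, which we supply.

## 1 INTRODUCTION

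An uncertainty estimate should be large when evidence is scarce and should vanish when evidence is plentiful. Ciosek et al. (2020) formalize these requirements for random priors as *conservatism* and *concentration*. Their main concentration result (their Proposition 2) concerns bounded Lipschitz predictors whose training loss equals the noise level $\sigma_A^2$. It asserts that the uncertainty tends to zero almost surely as the numbers of training points and bootstraps grow.

Their argument first bounds the test loss of every function in a Lipschitz class. We work in the input space instead. A Lipschitz predictor is nearly constant on a small region. It therefore cannot follow the noise there, and it cannot be wrong at one point of the region without being wrong at all the training points in it.

**Contributions** We prove the noiseless theorem in a few lines, with an explicit bound valid for any number of bootstraps (Proposition 2). A second short proof covers noise and inexact training (Proposition 3). Neither needs the boundedness, symmetry, exchangeability or dimension assumptions of the original. We depart from the published statement only where it is false: test points must lie in the support of the data, and the case $\sigma_A>0$ needs the correction in Section 4.2. For completeness, we also derive the conservatism results.

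## 2 PRELIMINARIES

Inputs $x_1,x_2,\dots$ are drawn independently from a distribution $\mathcal D$ on $Q=[-1,1]^K$, where $K\ge1$ and distances are Euclidean. We write $X=(x_1,\dots,x_N)$. The *support* $S$ is the set of points all of whose neighborhoods have positive probability. It is compact and $\mathcal D(S)=1$.

For outputs $u,v\in\mathbb R^M$, we put $u\cdot v=\frac1M\sum_m u_mv_m$ and $|u|^2=u\cdot u$. A function $h$ is *$L$-Lipschitz* if $|h(x)-h(x')|\le L\|x-x'\|$. This holds whenever each of its outputs is $L$-Lipschitz.

## 3 THE RANDOM-PRIOR ESTIMATE

**Prior** Following Ciosek et al. (2020, Section 5 and Appendix D), the prior is $f=n+\xi$. Here $n:Q\to\mathbb R^M$ is a random continuous function, such as an untrained network. Their proof also uses continuity. The noise $\xi\sim\mathcal N(0,\sigma_A^2I_M)$ is drawn for each observation, independently of the inputs, of $n$ and of all other noise. When $\sigma_A=0$, we have $f=n$.

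**Algorithm** Each bootstrap $b=1,\dots,B$ independently draws a function $n^b$, training noise $\xi^b_i$ and test noise $\xi^b_\star$. It then fits a predictor $h^b_N$ to its $N$ training targets. Its training loss and its error at a test point $x_\star$ are

$$\ell^b_N=\frac1N\sum_{i=1}^N|n^b(x_i)+\xi^b_i-h^b_N(x_i)|^2,\qquad e_b=|n^b(x_\star)+\xi^b_\star-h^b_N(x_\star)|^2 .$$

Given $\beta\ge0$, the uncertainty estimate is

$$\hat\sigma^2(x_\star)=\max\big(0,\ \hat\sigma_\mu^2+\beta\hat v_\sigma-\sigma_A^2\big),\qquad \hat\sigma^2_\mu=\frac1B\sum_b e_b,\quad \hat v_\sigma=\Big(\frac1B\sum_b(e_b-\hat\sigma_\mu^2)^2\Big)^{1/2}. \tag{1}$$

## 4 THEORETICAL RESULTS

We first bound the uncertainty from below for a fixed dataset, and then find its limit as the dataset grows. Proofs are in Appendix B.

### 4.1 THE ESTIMATE IS CONSERVATIVE

Fix $X$ and $x_\star$. In this subsection, $f$ may be any process with finite second moments. The prediction $h=h_N(x_\star)$ may be any measurable function of $f(X)$ and an independent random seed. Denote the posterior mean and variance by

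$$\mu=\mathrm E[f(x_\star)\mid f(X)],\qquad \sigma^2_{Xf}=\mathrm E\big[|f(x_\star)-\mu|^2\mid f(X)\big].$$

The variance is averaged over outputs. If these are exchangeable, any single output gives the same value of $\mathrm E\,\sigma^2_{Xf}$.

**Conservatism in Expectation** The next statement combines Lemma 1 and Proposition 1 of Ciosek et al. (2020). Its proof is their calculation written without coordinates, and we claim no novelty for it.

**Proposition 1.** *We have $\mathrm E\,\hat\sigma_\mu^2=\mathrm E\,\sigma^2_{Xf}+\mathrm E|\mu-h|^2$. If $f$ is Gaussian, then $\sigma^2_{Xf}$ is a constant $\sigma_X^2$, so $\mathrm E\,\hat\sigma^2_\mu\ge\sigma_X^2$, with equality exactly when $h=\mu$ almost surely.*

**Finitely Many Bootstraps** One fourth-moment estimate replaces the computation behind their Lemma 2.

**Corollary 1.** *Let $f$ be a centered Gaussian process whose outputs at $x_\star$ have variance at most $w$, and let $h\in[-U,U]^M$. Put*

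$$v=\tfrac1B\big(3w^2+8w^{3/2}U+6wU^2+4w^{1/2}U^3+U^4\big).$$

*Then $\operatorname{Var}\hat\sigma^2_\mu\le v$, and $\hat\sigma_\mu^2+\sqrt{v/\delta}\ge\sigma_X^2$ with probability at least $1-\delta$.*

Each coefficient of $v$ is at most the corresponding one in their equation 33.

### 4.2 THE ESTIMATE CONCENTRATES

**Noiseless Targets** We begin with $\sigma_A=0$, the zero-training-error case that Ciosek et al. discuss after their theorem. The residual vanishes at every training point, so it must be small nearby. Let $d_N(x)=\min_{i\le N}\|x-x_i\|$.

**Proposition 2.** *Let $\sigma_A=0$, and let the predictors be $L$-Lipschitz with zero training loss. Almost surely, for all $N$, $B$ and $x_\star\in S$,*

$$\hat\sigma^2(x_\star)\le4(1+\beta)L^2d_N(x_\star)^2, \tag{2}$$

*and the right-hand side tends to zero uniformly on $S$.*

**Noisy Targets** With noise, a predictor might reach a loss of $\sigma_A^2$ by fitting some of the noise while missing some of $n$. Averaging the noise over small cells shows that this is impossible in the limit.

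**Proposition 3.** *Let $\sigma_A\ge0$, and let the predictors be $L$-Lipschitz with $\limsup_N\ell_N^b\le\sigma_A^2$ almost surely for each $b$. Then, almost surely, $h^b_N\to n^b$ uniformly on $S$ for every $b$. For each $x_\star\in S$, almost surely,*

$$\lim_{B\to\infty}\lim_{N\to\infty}\hat\sigma^2(x_\star)=\beta\sigma_A^2\sqrt{2/M}. \tag{3}$$

*If $\hat v_\sigma$ in (1) is replaced by $\hat v_\sigma/\sqrt B$, the limit is zero for all $\beta$ and $\sigma_A$.*

The order of limits is that of the original proof. Remark 1 in Appendix B gives the joint limit as well. If the loss assumption in either proposition holds only along an unbounded set of sample sizes, the same proof gives the conclusion along that set.

**Relation to the Published Statement** Ciosek et al. claim a limit of zero for all $\beta$ and $\sigma_A$. By (3), this is true of the estimate (1) exactly when $\beta\sigma_A=0$. The discrepancy arises in their equation 43, which asserts that $\hat v_\sigma\to0$. That holds for the standard error $\hat v_\sigma/\sqrt B$, but under noise it fails for the standard deviation $\hat v_\sigma$.

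One could instead read their hypothesis as allowing a continuous, noise-free target with a positive training loss $\sigma_A^2$. The conclusion then fails even for $\beta=0$, because their equation 40 does not follow from their equation 39. It also fails outside $S$. Appendix A gives counterexamples for all three situations, and Remark 2 recovers their equation 39.

## 5 PRACTICAL CONSEQUENCES

**Scaling the Bonus** With noise, the estimate (1) has a floor that more data cannot remove. For $\beta=1$ and $M=512$, the values used by Ciosek et al., the floor is $\sigma_A^2/16$. Using the standard error removes it as $B\to\infty$, and agrees with the $B^{-1/2}$ scaling in Corollary 1.

**Local Sample Size** In the setting of Proposition 2, suppose the ball of radius $t$ around $x_\star\in S$ has probability $q$. It contains a training point with probability $1-(1-q)^N$, and then $\hat\sigma^2(x_\star)\le4(1+\beta)L^2t^2$. This holds even with one bootstrap.

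## 6 PRIOR WORK

**Random Priors** The method originates with Osband et al. (2018) and Burda et al. (2018), and the guarantees studied here are due to Ciosek et al. (2020). Their concentration proof combines a Rademacher generalization bound, Talagrand's contraction lemma and an estimate of von Luxburg & Bousquet (2004). Along the way it yields a finite-sample bound on the average test loss, which is not part of the theorem and which we do not reprove. Zanger et al. (2026) and Jeong et al. (2026) describe the error more precisely when the predictor is trained in the neural tangent kernel regime. We make no assumption on training dynamics.

**Lipschitz Interpolation** Proposition 2 applies two familiar ideas. Nearest neighbors converge on the support (Cover & Hart, 1967), and Lipschitz interpolants converge as their inputs become dense (see, e.g., Calliess et al., 2020).

**Least Squares Consistency** The first part of Proposition 3 is a consistency result of a classical kind. Expanding the loss to isolate a noise cross term is the usual first step, after which that term is controlled by the entropy of the function class (van de Geer, 1987; van de Geer & Wegkamp, 1996). The closest arguments we know are those of Finlay et al. (2018) and Burt et al. (2025). The former prove uniform convergence of Lipschitz-regularized minimizers on a data manifold, using a discrepancy bound and compactness. The latter estimate a noise variance by covering a Lipschitz class with the Arzelà–Ascoli theorem.

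Our proof needs no covering or compactness of a function class and no tail inequality. It replaces a function by constants on cells. This device is also old: Dudley (1969) uses partitions to bound the convergence of empirical measures. Wang (2026) uses cell averages to build a Lipschitz estimator, and obtains sharp rates for Lipschitz least squares by deeper methods.

## 7 CONCLUSIONS

Concentration of random-prior uncertainties follows from the nearest training point when there is no noise, and from finitely many local averages when there is. The direct argument removes several assumptions and identifies a noise floor in the published estimate, which a rescaling of the bonus eliminates.

# APPENDICES

## APPENDIX A COUNTEREXAMPLES

These examples justify our departures from the published statement. The proofs do not depend on them. Take $K=3$, $M=1$ and $n=0$. In each example, the predictors lie in the class of all $L$-Lipschitz functions bounded by $U$, for fixed $L$ and $U$. This class satisfies Definition 1 of Ciosek et al. (2020).

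**Outside the Support** Let $\sigma_A=0$, let $\mathcal D$ be uniform on $S=[-1,0]^3$, and let $h_N(x)=\operatorname{dist}(x,S)$. The training loss is zero, but $\hat\sigma^2(x_\star)=\operatorname{dist}(x_\star,S)^2$ for all $N$ and $B$.

**Positive Loss without Noise** Let $\mathcal D$ be uniform on $Q$, let the target be $f=0$, and use a value $\sigma_A>0$ in (1). Put $\phi(x)=2+x^{(1)}$, where $x^{(1)}$ is the first coordinate, and

$$h_N=\sigma_A\,\phi\Big/\Big(\tfrac1N\textstyle\sum_i\phi(x_i)^2\Big)^{1/2}.$$

The denominator is at least one, so $h_N$ is $\sigma_A$-Lipschitz and bounded by $3\sigma_A$. The training loss is exactly $\sigma_A^2$ for every $N$, and $\hat v_\sigma=0$. Since $\mathrm E\,\phi(x_1)^2=13/3$, almost surely

$$\hat\sigma^2(x_\star)\to\sigma_A^2\max\big(0,\tfrac3{13}\phi(x_\star)^2-1\big).$$

This is positive whenever $x_\star^{(1)}\ge0.1$.

**Noise with a Positive Bonus** We check that the positive limit in (3) occurs even when the loss equals $\sigma_A^2$ exactly for arbitrarily large $N$. Let $\beta,\sigma_A>0$ and $(s^b_N)^2=\frac1N\sum_i|\xi_i^b|^2$.

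If $s^b_N\le\sigma_A$, the constant predictor $0$ has loss at most $\sigma_A^2$, while the constant $2\sigma_A$ has loss at least $(2\sigma_A-s_N^b)^2\ge\sigma_A^2$. In that case, let $h^b_N$ be the smallest constant in $[0,2\sigma_A]$ with loss $\sigma_A^2$. Otherwise let $h_N^b=0$. Then $\ell_N^b\to\sigma_A^2$, so (3) applies.

By the central limit theorem, the probability that $s^b_N\le\sigma_A$ for all $b\le B$ tends to $2^{-B}$. This event therefore occurs for infinitely many $N$ with positive probability, and hence almost surely by the Hewitt–Savage zero–one law. At those $N$, all $B$ losses equal $\sigma_A^2$.

## APPENDIX B PROOFS

### B.1 PROOFS OF CONSERVATISM

**Proposition 1** (restated). *$\mathrm E\,\hat\sigma_\mu^2=\mathrm E\,\sigma^2_{Xf}+\mathrm E|\mu-h|^2$. For Gaussian $f$, this is at least the constant $\sigma^2_{Xf}=\sigma_X^2$, with equality exactly when $h=\mu$ almost surely.*

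*Proof.* Given $f(X)$ and the seed, $\mu-h$ is fixed and $f(x_\star)-\mu$ has mean zero. The cross term in $|(f(x_\star)-\mu)+(\mu-h)|^2$ thus has conditional mean zero, which gives the identity. For Gaussian $f$, the residual $f(x_\star)-\mu$ is independent of $f(X)$, so $\sigma^2_{Xf}$ is constant. ∎

**Corollary 1** (restated). *For centered Gaussian $f$ with output variances at most $w$ and $h\in[-U,U]^M$, we have $\operatorname{Var}\hat\sigma_\mu^2\le v$, and $\hat\sigma_\mu^2+\sqrt{v/\delta}\ge\sigma_X^2$ with probability at least $1-\delta$.*

*Proof.* Let $Z$ be standard normal. Independence of the bootstraps and Jensen's inequality give

$$B\operatorname{Var}\hat\sigma_\mu^2\le\mathrm E\,e_1^2\le\frac1M\sum_m\mathrm E(f_m(x_\star)-h_m)^4\le\mathrm E(\sqrt w\,|Z|+U)^4\le Bv,$$

because the first four moments of $|Z|$ are at most $1,1,2,3$. Now apply Chebyshev's inequality and Proposition 1. ∎

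### B.2 PROOFS OF CONCENTRATION

The two proofs are independent of each other.

**Proposition 2** (restated). *For $\sigma_A=0$ and $L$-Lipschitz predictors with zero training loss, almost surely $\hat\sigma^2\le4(1+\beta)L^2d_N^2$ on $S$ for all $N$ and $B$, and $d_N\to0$ uniformly on $S$.*

*Proof.* For each integer $k\ge1$, cover $S$ by finitely many balls of radius $1/k$ centered in $S$. Each ball has positive probability, so almost surely each contains an input. Thus $d_N\to0$ uniformly on $S$.

Any two inputs belong to a common training set, on which $n^b$ agrees with an $L$-Lipschitz predictor. The inputs are dense in $S$ and $n^b$ is continuous, so $n^b$ is $L$-Lipschitz on $S$. The residual $n^b-h^b_N$ is then $2L$-Lipschitz on $S$ and vanishes at $x_1,\dots,x_N$. Hence every $e_b$ lies in $[0,4L^2d_N(x_\star)^2]$. So do their mean and standard deviation, which gives (2). ∎

**Proposition 3** (restated). *For $L$-Lipschitz predictors with $\limsup_N\ell^b_N\le\sigma_A^2$, almost surely $h^b_N\to n^b$ uniformly on $S$. At each $x_\star\in S$, almost surely $\lim_B\lim_N\hat\sigma^2(x_\star)=\beta\sigma_A^2\sqrt{2/M}$. With $\hat v_\sigma/\sqrt B$ in place of $\hat v_\sigma$, the limit is zero.*

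*Proof.* Fix a bootstrap and drop its index. Write

$$r_N=n-h_N,\qquad R_N=\max_S|r_N|,\qquad \rho_N^2=\frac1N\sum_{i\le N}|r_N(x_i)|^2,\qquad s_N^2=\frac1N\sum_{i\le N}|\xi_i|^2 .$$

*Cells.* For each integer $k\ge1$, choose finitely many distinct centers in $S$ such that every point of $S$ is within $1/k$ of one. Partition $S$ into cells $C$ according to the nearest center, breaking ties in a fixed order. Each cell contains a neighborhood in $S$ of its center, so $\mathcal D(C)>0$. Moving a point to its center changes $r_N$ by at most

$$\eta_k=L/k+\sup_{\|x-x'\|\le1/k}|n(x)-n(x')|.$$

This bound does not depend on $N$, and $\eta_k\to0$ by uniform continuity of $n$. By the strong law of large numbers, almost surely $s_N\to\sigma_A$ and, for every $k$,

$$p_N:=\min_C\frac{\#\{i\le N:x_i\in C\}}N\to\min_C\mathcal D(C)>0,\qquad a_N:=\sum_C\Big|\frac1N\sum_{i\le N:\,x_i\in C}\xi_i\Big|\to0 .$$

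We work on this event and take $N$ large enough that $p_N>0$.

*Two inequalities.* The cell in which $|r_N|$ attains its maximum contains at least $Np_N$ inputs. At each of them, $|r_N|\ge R_N-2\eta_k$. Therefore

$$R_N\le2\eta_k+\rho_N/\sqrt{p_N}. \tag{4}$$

Next, expand the loss as $\ell_N=\rho_N^2+s_N^2+\frac2N\sum_ir_N(x_i)\cdot\xi_i$. Moving every $x_i$ to its center changes the last term by at most $2\eta_ks_N$, by Cauchy–Schwarz. After the move, grouping by cells bounds its absolute value by $2R_Na_N$. Therefore

$$\rho_N^2\le\ell_N-s_N^2+2\eta_ks_N+2R_Na_N. \tag{5}$$

*The limit in $N$.* The triangle inequality gives $\rho_N\le\sqrt{\ell_N}+s_N$, so $R_N$ is bounded by (4). Then (5) gives $\limsup_N\rho_N^2\le2\eta_k\sigma_A$ for every $k$, so $\rho_N\to0$. Now (4) gives $\limsup_NR_N\le2\eta_k$ for every $k$, so $R_N\to0$.

*The limit in $B$.* There are countably many bootstraps, so almost surely $e_b\to|\xi^b_\star|^2$ for all $b$ as $N\to\infty$. These limits are independent copies of $\sigma_A^2\chi_M^2/M$, which has mean $\sigma_A^2$ and variance $2\sigma_A^4/M$. The strong law, applied to them and to their squares, gives

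$$\lim_B\lim_N\hat\sigma_\mu^2=\sigma_A^2,\qquad\lim_B\lim_N\hat v_\sigma=\sigma_A^2\sqrt{2/M}.$$

Substituting into (1) proves both remaining claims. ∎

**Remark 1 (joint limit).** Suppose, as Ciosek et al. do, that $|n^b|,|h^b_N|\le U$. Then $N$ and $B$ may grow together in any manner. Put

$$Z_{b,T}=\sup_{N\ge T}\big|e_b-|\xi_\star^b|^2\big|\le4U^2+4U|\xi^b_\star|.$$

For all $N\ge T$, replacing each $e_b$ by $|\xi^b_\star|^2$ changes both $\hat\sigma^2_\mu$ and $\hat v_\sigma$ by at most $(\frac1B\sum_bZ_{b,T}^2)^{1/2}$. Given the inputs, the bootstraps are independent and identically distributed. As $B\to\infty$, this bound therefore converges almost surely to $\mathrm E[Z_{1,T}^2\mid x_1,x_2,\dots]^{1/2}$. That quantity tends to zero as $T\to\infty$ by dominated convergence.

**Remark 2 (average test error).** Suppose the target is continuous and noise-free, and its training loss $\rho_N^2$ converges to any finite value. By (4), $R_N\le R$ for some finite $R$. Moving a point to its center changes $|r_N|^2$ by at most $2R\eta_k$, so

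$$\Big|\int|r_N|^2\,d\mathcal D-\rho_N^2\Big|\le4R\eta_k+R^2\sum_C\Big|\mathcal D(C)-\frac{\#\{i\le N:x_i\in C\}}N\Big|.$$

Letting $N\to\infty$ and then $k\to\infty$ shows that the average test error almost surely has the same limit as the training loss. This is equation 39 of Ciosek et al. (2020).
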